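# Optimal sample size for concluding that the discretized mother and model distributions are close

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a model and the unknown mother distribution are discretized into $p$ bins, and let $D$ be their squared Hellinger distance. A criterion of resemblance should refuse the model if $D\ge\delta$ and accept it if $D\le\kappa\delta$. For fixed $\kappa<1$, fixed error probabilities and all sufficiently small $\delta$, we determine how many observations of the mother distribution this requires. The result holds for every model and partition, up to constant factors in the sample size and in a truncation level. It is attained by a criterion that sees the model only through a sample larger by a squared logarithmic factor.

For many bins of nearly equal model probability, as produced by Sheena's moving region method, the required order is
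$$\frac{\sqrt p}{\delta}+\frac{p}{\log p}+\frac{p}{\log^3(e+p\delta^2)},$$
whereas the worst partition requires $p/(\delta\log p)$. When the bin probabilities are asymptotically equal, $\delta\to0$ and the middle term dominates, we find the exact transition between success and failure. The results extend to a class of bounded $f$-divergences.

MSC(2010) *Subject Classification*: Primary 62G10, Secondary 62C20, 41A30

## 1 Introduction

A probability model is often built to imitate an unknown "mother" distribution, and is often accessible only by simulation. Its user wants a positive conclusion, namely that the two distributions are close. A goodness-of-fit test that fails to reject does not provide one.

Sheena [16] proposed to reach such a conclusion by discretization. The sample space is cut into $p$ bins at order statistics of the model sample (the moving region method). The model is accepted if
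$$D_{\rm emp}+\frac{p-1}{2n_1}+\sqrt{\frac{8(p-1)}{n_2}}<\delta=8\epsilon^2. \tag{1}$$
Here $n_1$ and $n_2$ are the sizes of the mother and model samples, and $D_{\rm emp}$ is twice the squared Euclidean distance between the square roots of the bin frequencies. The threshold corresponds to the Bayes error rate $1/2-\epsilon$. This proposal raises three questions.

1. Inequality (1) can hold only if $n_1>(p-1)/(2\delta)$ and $n_2>8(p-1)/\delta^2$. This forces the ten-dimensional example of [16] to be examined through pairs of coordinates. How many observations does a positive conclusion really need?
2. The corrections in (1) are asymptotic, with $p$ fixed. Is there an efficient criterion with a finite-sample guarantee?
3. The preference for moving regions over fixed regions rests on a second-order comparison in dimension one [15]. How much does the partition matter?

We require a criterion to refuse when the discretized divergence is at least $\delta$, and to accept when it is at most $\kappa\delta$. The ratio $\kappa<1$ and the error probability are fixed, and $\delta$ is below a small constant. Our results are as follows.

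1. For every model and partition, the necessary $n_1$ is given by an explicit function of the bin probabilities, up to constant factors in $n_1$ and in the mass of discarded light bins (Theorems 1 and 3). It is attained without knowing those probabilities if $n_2\ge Cn_1\log^2 n_1$.
2. For many bins of nearly equal probability, $n_1$ has the order displayed in the abstract. With moving regions, $n_2$ of order $n_1+p\log p$ suffices. The worst partition needs $n_1$ of order $p/(\delta\log p)$, so the partition can change the cost by a factor of order $1/\delta$ (Theorem 4).
3. For asymptotically equal probabilities, $\delta\to0$ and $\log(p\delta^2)\gg(\log p)^{1/3}$, the best attainable $\kappa$ is determined exactly by an extremal problem for entire functions (Theorem 5). For the triangular divergence, the necessary sample size is asymptotically $\operatorname{artanh}^2(\sqrt\kappa)\,p/\log(p\delta)$.

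As in [16], all conclusions concern the discretized distributions.

We now review related work. The task is known as tolerant or equivalence testing; see Ingster [8] and Kania et al. [10]. Daskalakis, Kamath and Wright [5] showed that $\sqrt p/\delta$ observations suffice against Hellinger alternatives if the model is known and closeness is measured by $\chi^2$. For Hellinger closeness they gave a lower bound of order $p/\log p$ at constant thresholds, building on Valiant and Valiant [18]. They left open the dependence on the threshold and the instance-by-instance complexity. Learning the mother distribution takes order $p/\delta$ observations. Han, Jiao and Weissman [6] studied estimation of the Hellinger distance with worst-case additive error.

For total variation, Canonne et al. [4] determined the complexity up to logarithms, also instance by instance, and proposed other distances as a further problem. There, up to a logarithm, equal probabilities are the *hardest* case: separating $\epsilon/2$ from $\epsilon$ needs at least order $p/(\epsilon^2\log p)$ observations (see also [9]). Instance-optimal bounds with truncated light bins go back to [19], and the choice of equiprobable bins goes back to Mann and Wald [12]. Hore and Barber [7] certify similarity by blurring instead of binning.

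Unbiased estimation of an approximating function, and the dual method of moment matching, are due to [11, 3, 20]. The symmetric perturbation of bin probabilities is Paninski's [13]. Duality and complex analysis for Poisson mixtures appear in Polyanskiy and Wu [14]. Our main tools are a *relative* approximation of the divergence by an entire function of $\sqrt r$, where $r$ is the likelihood ratio, and a sharp variance bound for its estimator.

Section 2 introduces the divergences and the approximation problem, and Section 3 the partitions. Section 4 gives the lower bound for a known model. Section 5 constructs an estimator from two samples. Section 6 presents the criterion and its optimality. The longer proofs are in the Appendix.

## 2 $f$-Divergence

Let $m_j$ and $q_j>0$, $j=1,\dots,p$, $p\ge2$, be the probabilities of the bins under the mother and model distributions. Put
$$D=D_f[q:m]=\sum_j q_jf(m_j/q_j).$$
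Throughout, $f$ is convex on $[0,\infty)$ and
$$f(r)=(r-1)^2g(r),\qquad g(r)=\frac{\omega(r)}{1+r},$$
where $\omega$ is continuous and strictly positive on $[0,\infty]$. This covers the Hellinger distance $f(r)=2(1-\sqrt r)^2$ used in [16], all $\alpha$-divergences with $|\alpha|<1$, and the triangular divergence $f(r)=(r-1)^2/(1+r)$. The assumption implies
$$f(r)\asymp(1-\sqrt r)^2,\qquad \lim_{a\to1}\ \sup_{r\ge0}\Big|\frac{g(ar)}{g(r)}-1\Big|=0. \tag{2}$$

The Bayes error rate between the discretized distributions is $Er=\frac12-\frac14\|m-q\|_1$. For the Hellinger distance, the Cauchy–Schwarz inequality gives $\|m-q\|_1\le\sqrt{2D}$. Hence $D<8\epsilon^2$ implies $Er>1/2-\epsilon$.

Let $\mathcal E_\sigma$ be the space of even entire functions of exponential type at most $\sigma$ that are real on $\mathbb R$. We use two classical bounds [2, Section 6.2]. If $G\in\mathcal E_\sigma$ and $|G(y)|\le M(1+y^2)^a$ on $\mathbb R$ for an integer $a\ge0$, then
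$$|G(z)|\le M(1+|z|)^{2a}e^{\sigma|\operatorname{Im}z|}. \tag{3}$$
This is the Phragmén–Lindelöf theorem applied to $G(z)/(z\pm i)^{2a}$. If $a=0$, then also $|G(i)|\le M\cosh\sigma$.

Define
$$\gamma(\sigma)=\inf_{G\in\mathcal E_\sigma}\ \sup_{y\in\mathbb R}\Big|\frac{G(y)}{g(y^2)}-1\Big|,\qquad \kappa^*(\sigma)=\frac{1-\gamma(\sigma)}{1+\gamma(\sigma)}.$$

**Lemma 1.**

(a) *The function $\kappa^*$ is continuous and nondecreasing on $(0,\infty)$, and $\kappa^*(\sigma)\to1$ as $\sigma\to\infty$.*

(b) *For the triangular divergence, $\kappa^*(\sigma)=\tanh^2(\sigma/2)$.*

(c) *If $0<\kappa_1<\kappa^*(\sigma)$, there are $\eta\in(0,1/2]$ and an entire function $\tilde g$, real on $\mathbb R$, with the following properties. First,*
$$|\tilde g(z)|+(1+|z|)|\tilde g'(z)|\le\frac{Ce^{\sigma|\operatorname{Im}\sqrt z|}}{1+|z|}. \tag{4}$$
*Second, for $\lambda>0$ the function $F_\lambda(\theta,\mu)=(\theta-\mu)^2\tilde g(\theta/\lambda)/\lambda$ satisfies*
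$$\mu f(\theta/\mu)\le F_\lambda(\theta,\mu)\le \mu f(\theta/\mu)/\kappa_1\qquad(\theta\ge0,\ |\mu/\lambda-1|\le\eta). \tag{5}$$

*Proof.* See Appendix 7.1. ∎

## 3 Discretization Methods

In the fixed region method the bins are chosen in advance, and $q$ is arbitrary.

For the moving region method, suppose that the model is a distribution on a Euclidean space with continuous marginals. Draw $pb-1$ points from it. Cut the space along one coordinate at order statistics of these points, and discard the cutting points. Repeat within each region, following a scheme fixed in advance, until there are $p$ bins containing $b-1$ points each. Apart from the discarding, this is the recursive partition of [16].

By Tukey's theorem on statistically equivalent blocks [17], each $q_j$ has the law of the $b$th order statistic of $pb-1$ uniform variables. The binomial Chernoff bound therefore gives, for $0<\eta\le1/2$ and $b\ge4/\eta$,
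$$P\Big(\max_j|pq_j-1|>\eta\Big)\le 2p\,e^{-c\eta^2b}. \tag{6}$$

From now on we condition on the partition and use fresh observations.

## 4 One Sample Problem

We first suppose that $q$ is known. Lower bounds in this setting apply however large the model sample is.

Fix $\kappa\in(0,1)$ and $\beta\in(0,1/4]$. A criterion is a possibly randomized rule that accepts or refuses the model. It is

- *valid* at $q$ if it accepts with probability at most $\beta$ for every $m$ with $D\ge\delta$;
- *powerful* at $q$ if it accepts with probability at least $1-\beta$ for every $m$ with $D\le\kappa\delta$.

Let $N(q,\delta)$ be the least number of mother observations for which some criterion has both properties. Unless stated otherwise, positive constants depend only on $(f,\kappa,\beta)$, and $0<\delta\le\delta_0$ for a sufficiently small constant $\delta_0$.

Order the bins so that $q_1\ge\dots\ge q_p$. For $0\le t<1$, let $s=s(t)$ be the least integer with $\sum_{j>s}q_j\le t$. Define $\nu(q,\delta,t)$ as the least real $n\ge e/\delta$ such that
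$$nq_s\log(n\delta)\ge1,\qquad \sum_{j\le s}\exp\{(nq_j)^{-1/3}\}\le(n\delta)^2. \tag{7}$$
Both conditions persist when $n$ increases. The first asks that every retained bin have an expected count of at least $1/\log(n\delta)$. The second compares the total noise with the squared signal.

**Theorem 1.** *For every $q$, we have $N(q,\delta)\ge c\,\nu(q,\delta,C\delta)$.*

*Proof.* See Appendix 7.2. ∎

## 5 Two Sample Problem

Now let $q$ be unknown. Fix $\kappa_1\in(\kappa,1)$ and $\sigma$ with $\kappa_1<\kappa^*(\sigma)$, and take $\eta$ and $F_\lambda$ from Lemma 1. For nonnegative integers $x,y$, put
$$T_\lambda(x,y)=\partial_\theta^x\partial_\mu^y\big[e^{\theta+\mu}F_\lambda(\theta,\mu)\big]_{\theta=\mu=0}.$$

Take samples of independent Poisson sizes with mean $n$ from the two distributions. The bin counts $X_j\sim{\rm Poi}(nm_j)$ and $Y_j\sim{\rm Poi}(nq_j)$ are independent. Given a set $S$ of bins and rough values $\tilde q_j>0$ for $j\in S$, put $\lambda_j=n\tilde q_j$ and
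$$\hat D=\frac1n\sum_{j\in S}T_{\lambda_j}(X_j,Y_j)+\frac1n\sum_{j\notin S}\{\omega(\infty)X_j+\omega(0)Y_j\}.$$

**Theorem 2.** *There is $C_1\ge1$, depending only on $(f,\sigma,\kappa_1)$, with the following property. If $S\ne\emptyset$ and $|q_j/\tilde q_j-1|\le\eta$ for $j\in S$, then $\bar D=E\hat D$ satisfies*
$$D\le\bar D\le D/\kappa_1+C_1q(S^c),\qquad \operatorname{Var}(n\hat D)\le A+Bn\bar D,$$
*where*
$$A=C_1\sum_{j\in S}\exp(C_1\lambda_j^{-1/3}),\qquad B=C_1\max_{j\in S}\,(1+\lambda_j^{-1})^9e^{\sigma^2/(4\lambda_j)}.$$

*Proof.* Fix $j\in S$ and omit it from the notation. Put $\theta=nm_j$, $\mu=nq_j$ and $\phi=(\sqrt\theta-\sqrt\mu)^2$. Note that $\lambda/2\le\mu\le2\lambda$.

The Taylor series of $e^{\theta+\mu}F$ gives $ET=F(\theta,\mu)$. Cauchy's estimates give $|T(x,y)|\le C_\lambda3^{x+y}$, so $T$ is square integrable. Parseval's identity for the Charlier polynomials yields
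$$\operatorname{Var}T=\sum_{(a,a')\ne(0,0)}\frac{\theta^a\mu^{a'}}{a!\,a'!}\big(\partial_\theta^a\partial_\mu^{a'}F\big)^2 .$$
Let $Z,Z'$ be independent complex variables with density $\pi^{-1}e^{-|z|^2}$, and put $z=\theta+\sqrt\theta Z$ and $z'=\mu+\sqrt\mu Z'$. The powers of $Z$ are orthogonal, with $E|Z|^{2a}=a!$. Expanding the first derivatives of $F$ about $(\theta,\mu)$ and comparing terms, we obtain
$$\operatorname{Var}T\le E\big[\theta|\partial_\theta F(z,z')|^2+\mu|\partial_\mu F(z,z')|^2\big].$$

Write
$$\Lambda=1+\lambda^{-1},\quad \rho=1+|Z|+|Z'|,\quad u=\frac{|z-z'|}{\lambda+|z|},\quad H=\exp\Big(\frac{\sigma|\operatorname{Im}\sqrt z|}{\sqrt\lambda}\Big).$$
By (4), both derivatives are at most $Cu(1+u)H$ in modulus. Moreover,
$$u\le1+|z'|/\lambda\le C\sqrt\Lambda\,\rho,\qquad |z-z'|\le C\rho\sqrt{(\lambda+\theta)(1+\phi)},\qquad \lambda+\theta\le2\Lambda\rho^2(\lambda+|z|).$$
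The last inequality follows from $\theta\le|z|+\sqrt\theta|Z|$, which implies $\theta\le2|z|+|Z|^2$. Therefore
$$\operatorname{Var}T\le C\Lambda^3(1+\phi)\,E[\rho^8H^2]. \tag{8}$$

Let $v=|\operatorname{Im}\sqrt z|$. The product $|\sqrt z-\sqrt\theta|\,|\sqrt z+\sqrt\theta|$ equals $\sqrt\theta|Z|$. It is at least $v^2$. It is also at least $2\sqrt\theta\,v$, which is twice the area of the triangle with vertices $\pm\sqrt\theta,\sqrt z$. Since $v=0$ when $\theta=0$, in all cases
$$v\le\min\{|Z|/2,\ \theta^{1/4}|Z|^{1/2}\}.$$
The variable $|Z|$ has density $2te^{-t^2}$, so the first bound gives
$$E[\rho^8H^2]\le C\Lambda^5e^{\sigma^2/(4\lambda)}.$$
If $\theta\le4\mu$, the second bound and Young's inequality give $H^2\le\exp(C\lambda^{-1/3}+|Z|^2/2)$. In that case also $E[\rho^8H^2]\le C\exp(C\lambda^{-1/3})$. If $\theta>4\mu$, then $\phi\ge\lambda/2$, and so $1+\phi\le2\Lambda\phi$. In either case, (8) gives
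$$\operatorname{Var}T\le C\exp(C\lambda^{-1/3})+C\Lambda^9e^{\sigma^2/(4\lambda)}\phi .$$
By (2) and (5), $\phi\le C\,ET$.

For a bin outside $S$, the variance of $\omega(\infty)X_j+\omega(0)Y_j$ is at most a constant times its mean. Convexity and $f(r)/r\to\omega(\infty)$ give
$$f(r)\le\omega(0)+\omega(\infty)r\le f(r)/\kappa_1+C.$$
Summing over all bins and using (5) proves the theorem. ∎

## 6 Criterion for Closeness between Mother and Model Distributions

Put
$$n=n_1-n_1^{2/3},\qquad \tau=\frac1{n\log n},\qquad \zeta=1-\frac{\kappa}{\kappa_1},\qquad c_0=\frac{\zeta}{16C_1}.$$

**— Certified Fitness Criterion —**

Refuse if $n_1<(6/\beta)^3$. Otherwise proceed as follows.

1. Choose $S$ and $\tilde q$.
   - *General partition.* Let $\tilde q$ be the bin frequencies of a pilot sample of $\lceil Cn\log^2n\rceil$ model observations. Add bins to $S$ in decreasing order of $\tilde q_j$ until $\tilde q(S^c)\le3c_0\delta$. Refuse if $\min_{j\in S}\tilde q_j<\tau$.
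   - *Moving regions.* Let $S$ contain all bins, and put $\tilde q_j=1/p$.
2. Draw two independent ${\rm Poi}(n)$ sample sizes, and refuse if either exceeds $n_1$. Compute $\hat D$ from fresh samples of these sizes.
3. With $\Gamma=n^{-1}\sqrt{3(A+Bn\delta)/\beta}$, accept if
$$\max(\hat D,0)+\Gamma<\delta. \tag{9}$$

**Theorem 3.** *The criterion for a general partition uses at most $n_1$ mother observations and $Cn_1\log^2n_1$ model observations. It is valid at every $q$, for every $n_1$. It is powerful at $q$ if $n_1\ge C\nu(q,\delta,c\delta)$. Consequently,*
$$c\,\nu(q,\delta,C\delta)\le N(q,\delta)\le C\,\nu(q,\delta,c\delta).$$

*Proof.* See Appendix 7.3. ∎

To compare partitions, let $u_p$ be the uniform vector on $p$ bins, and put
$$N_p(\delta)=\frac{\sqrt p}{\delta}+\frac p{\log p}+\frac p{\log^3(e+p\delta^2)}.$$

**Theorem 4.** *Let $p$ exceed a sufficiently large constant.*

(a) *If $1/(2p)\le q_j\le2/p$ for all $j$, then $N(q,\delta)\asymp N_p(\delta)$. For the Hellinger distance and $\delta=8\epsilon^2$, the lower bound persists if validity is required only for those $m$ with $Er\le1/2-\epsilon$.*

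(b) *Use moving regions with $b\ge C\log p$, and let $n_1\ge CN_p(\delta)$. With probability at least $1-\beta$, the partition is one at which the criterion is valid and powerful. At most $pb+n_1$ model observations are used in all.*

(c) *For every $q$ with $s=s(C\delta)\ge2$, we have $N(q,\delta)\ge cN(u_s,\delta)$. Moreover, $\sup_qN(q,\delta)\asymp p/(\delta\log p)$, the supremum being over all $q$ on $p$ bins.*

*Proof.* See Appendix 7.4. ∎

When the middle term of $N_p(\delta)$ dominates, the transition can be located exactly. The two error probabilities below are the worst-case probability of acceptance over $D\ge\delta$ and the worst-case probability of refusal over $D\le\kappa\delta$.

**Theorem 5.** *Let $p\to\infty$ and $\delta\to0$, and suppose that*
$$\frac{\log(p\delta^2)}{(\log p)^{1/3}}\to+\infty,\qquad \max_j|pq_j-1|\to0,\qquad \frac{4n_1\log(p\delta)}p\to\sigma^2\in(0,\infty).$$

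(a) *If $\kappa<\kappa^*(\sigma)$, there is a criterion using $n_1$ fresh observations from each distribution whose two error probabilities tend to zero.*

(b) *If $\kappa>\kappa^*(\sigma)$, then for every criterion the sum of the two error probabilities has lower limit at least one, even when $q$ is known.*

*In particular, under the conditions on $p$, $\delta$ and $q$, the triangular divergence satisfies*
$$N(q,\delta)\sim\operatorname{artanh}^2(\sqrt\kappa)\,\frac p{\log(p\delta)}.$$

*Proof.* See Appendix 7.5. ∎

We add some remarks.

1. If $\delta=p^{-a}$ with $0<a<1/2$, then (1) requires $n_1\gtrsim p^{1+a}$ and $n_2\gtrsim p^{1+2a}$. Criterion (9) with moving regions needs only $n_1\asymp p/\log p$ and $n_2\asymp p\log p$. Most bins may therefore contain no mother observation.
2. By Theorem 4(c), equal probabilities are optimal up to a constant among partitions with a given number of non-negligible bins. By (6), moving regions with $b/\log p\to\infty$ satisfy the condition on $q$ in Theorem 5 in probability, in any dimension.
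3. The third term of $N_p(\delta)$ is not redundant. It dominates when $p\delta^2\to\infty$ and $\log(p\delta^2)=o((\log p)^{1/3})$.
4. Optimality is claimed for the mother sample size, given the partition. We have not optimized the model sample size or the finite-sample constants. For the Hellinger distance, $\kappa^*(\sigma)$ is determined by the best relative approximation of $(1+|y|)^{-2}$; we do not know a closed form.

## 7 Appendix

### 7.1 Proof of Lemma 1

(a) Monotonicity is clear, and $\gamma\le1$. The dilation $G\mapsto G(a\,\cdot)$ maps $\mathcal E_\sigma$ onto $\mathcal E_{a\sigma}$, so continuity follows from (2).

The function $\omega(y^2)$ is bounded and uniformly continuous. Convolution with a Fejér kernel approximates it uniformly by some $W_0\in\mathcal E_{\sigma_0}$. For $\sigma\ge\sigma_0$, the function
$$G(y)=\frac{W_0(y)-W_0(i)\cos(\sigma y)/\cosh\sigma}{1+y^2}$$
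belongs to $\mathcal E_\sigma$. Letting $\sigma\to\infty$, and then improving $W_0$, shows that $\gamma(\sigma)\to0$.

(b) The error $V=1-(1+y^2)G$ satisfies $V(i)=1$, so $\sup_{\mathbb R}|V|\ge1/\cosh\sigma$. Equality holds for $V=\cos(\sigma y)/\cosh\sigma$. Thus $\gamma(\sigma)=1/\cosh\sigma$, which gives the formula.

(c) By (a), there are $\sigma'<\sigma$, $G\in\mathcal E_{\sigma'}$ and $\gamma'$ with $(1-\gamma')/(1+\gamma')>\kappa_1$ such that $W=(1+y^2)G$ satisfies $|W/\omega(y^2)-1|\le\gamma'$. For $0<2a\le\sigma-\sigma'$, put
$$\Phi(y)=\Big(\frac{\sin ay}{y\sinh a}\Big)^2,\qquad H=(W-\omega(\infty))\Phi,\qquad \tilde W=\omega(\infty)+H.$$
Since $\Phi(\pm i)=1$, we have $\tilde W(\pm i)=0$. Hence $\tilde g(z)=\tilde W(\sqrt z)/(1+z)$ is entire.

On $\mathbb R$ we have $0\le\Phi\le1$, and $\Phi\to1$ locally uniformly as $a\to0$. Since $\tilde W=\Phi W+(1-\Phi)\omega(\infty)$, it follows that $|\tilde g/g-1|\le\gamma'+o(1)$ uniformly on $[0,\infty)$. Fix a small $a$.

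The function $(1+y^2)H\in\mathcal E_\sigma$ is bounded on $\mathbb R$. By (3) and Cauchy's estimate,
$$|H(y)|+|H'(y)|\le Ce^{\sigma|\operatorname{Im}y|}/(1+|y|^2)\qquad(y\in\mathbb C).$$
This gives (4). Finally,
$$\frac{F_\lambda(\theta,\mu)}{\mu f(\theta/\mu)}=\frac{\tilde g(\theta/\lambda)}{g(\theta/\lambda)}\cdot\frac{\mu\, g(\theta/\lambda)}{\lambda\, g(\theta/\mu)}\qquad(\theta\neq\mu).$$
By (2), the last factor tends to one uniformly as $\mu/\lambda\to1$. Taking $\eta$ small and multiplying $\tilde g$ by a suitable constant gives (5). ∎

### 7.2 Proof of Theorem 1

**Reduction to two priors.** In this subsection $\lambda_j=nq_j$ and $\Delta=n\delta$, and $[r]$ denotes the unit mass at $r$. Under prior $i\in\{0,1\}$, draw independent variables $r_j\ge0$ and put
$$\xi=\sum_jq_j(r_j-1),\qquad m_j=q_jr_j/(1+\xi).$$
Let $\mathbb P_i$ be the law of counts that, given $r$, are independent ${\rm Poi}(\lambda_jr_j)$. These are the counts of a sample from $m$ of size ${\rm Poi}(n(1+\xi))$. Whenever this size is at least $n_1$, a criterion can be applied to a random subsample of size $n_1$.

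Suppose that, with probability at least $1-\varrho$ under each prior, the size is at least $n_1$ and the appropriate hypothesis holds: $D\le\kappa\delta$ under prior 0, and $D\ge\delta$ under prior 1. Then the two error probabilities sum to at least
$$1-{\rm TV}(\mathbb P_0,\mathbb P_1)-2\varrho. \tag{10}$$

**Lemma 2.** *Let $R\ge8$, $0<h\le1/2$, and let $k\ge2$ be an integer. Put $U=2Rk^2$. There are probability laws $\pi_0$ on $\{1\}\cup[R,U]$ and $\pi_1$ on $\{1\pm h\}\cup[R,U]$, with equal moments up to order $k$, such that*
$$\int_{[R,U]}r^2\,d\pi_i\le8h^2. \tag{11}$$
*The mixtures $Q_i=\int{\rm Poi}(\lambda r)\,d\pi_i(r)$ satisfy, with an absolute constant $C$,*
$$\begin{aligned}{\rm TV}(Q_1,Q_0)&\le C\lambda h^22^{-k}&&\text{if }8eR\lambda k\le1,\\ \chi^2(Q_1\|Q_0)&\le Ch^42^{-k}&&\text{if }8eR^2\lambda k^3\le1.\end{aligned}$$

*Proof.* Let $x_0,\dots,x_k$ be the Chebyshev extremal points of $[R,R+Rk^2]$. Let $\ell_i$ be the values at $1$ of their Lagrange basis polynomials. These values alternate in sign, so $\sum|\ell_i|$ is the modulus at $1$ of the Chebyshev polynomial of that interval. This is at most $\cosh(k\operatorname{arcosh}(1+2/k^2))\le\cosh2$. Put
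$$v_i=\frac{h^2\ell_i}{(x_i-1)^2-h^2}.$$
Then $\sum|v_i|x_i^2\le8h^2$.

Let $P$ be a polynomial of degree at most $k$, and let $L$ be its linear interpolant at $1\pm h$. Interpolating the polynomial $(P-L)/((r-1)^2-h^2)$ at the $x_i$ and evaluating at $1$ gives
$$L(1)-P(1)=\sum v_i\{P(x_i)-L(x_i)\}.$$
Equivalently,
$$P(1)+\sum v_i^+P(x_i)=a_+P(1+h)+a_-P(1-h)+\sum v_i^-P(x_i),$$
where $a_\pm=\frac12\{1+\sum v_i\pm h^{-1}\sum v_i(x_i-1)\}>0$. The two sides define positive measures of the same mass $1+\sum v_i^+\in[1,2]$. Normalizing them gives $\pi_0$ and $\pi_1$.

The numbers $d_l=\int(r-1)^l\,d(\pi_1-\pi_0)$ vanish for $l\le k$, and $|d_l|\le17h^2U^{l-2}$ for $l>k$. The $l$th derivative of ${\rm Poi}(\lambda)$ in $\lambda$ has $\ell_1$ norm at most $2^l$. Taylor expansion therefore gives
$$\|Q_1-Q_0\|_1\le\sum_{l>k}\frac{(2\lambda)^l|d_l|}{l!}\le C\lambda h^2\sum_{l\ge k}\Big(\frac{2e\lambda U}{k}\Big)^l.$$
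Also $Q_0\ge\frac12{\rm Poi}(\lambda)$. The inner product in $L^2({\rm Poi}(\lambda))$ of the likelihood ratios of ${\rm Poi}(\lambda r)$ and ${\rm Poi}(\lambda r')$ is $e^{\lambda(r-1)(r'-1)}$. Hence
$$\chi^2(Q_1\|Q_0)\le2\sum_{l>k}\frac{\lambda^ld_l^2}{l!}\le Ch^4\sum_{l>k}\Big(\frac{e\lambda U^2}{k}\Big)^l.$$
Under the stated conditions, the geometric ratios are at most $1/2$. ∎

**Lemma 3.** *There are constants $K,c_1,\Delta_0$ with the following property. Suppose that $\Delta\ge\Delta_0$, and that numbers $0\le h_j\le1/2$ satisfy $\sum q_jh_j^2=K\delta$ and $t_j:=\lambda_jh_j^2\le1$. Suppose also that one of the following holds:*

(A) *$\lambda_j\le c_1/\log\Delta$ whenever $h_j>0$;*

(B) *$\sum_jt_j^2\exp(-c_1\lambda_j^{-1/3})\le c_1$.*

*Then $N(q,\delta)>n/4$. If all $h_j$ are equal, this remains true when validity is required only for $Er\le1/2-\sqrt{\delta/8}$.*

*Proof.* We choose $K$ large, then $R$ large, and then $c_1$, $1/\Delta_0$ and $\delta_0$ small. If $h_j=0$, let $r_j=1$ under both priors.

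In case (A), use Lemma 2 with $h=h_j$ and $k=\lceil2\log\Delta\rceil$. Since $\sum t_j=K\Delta$, we get ${\rm TV}(\mathbb P_0,\mathbb P_1)\le CK\Delta2^{-k}\le0.1$.

In case (B), put $k_j=\lfloor(8eR^2\lambda_j)^{-1/3}\rfloor$. If $k_j\ge2$, use Lemma 2, which gives $\chi_j^2\le Ct_j^2\lambda_j^{-2}2^{-k_j}$. Otherwise $\lambda_j$ is bounded below. In that case use $\pi_0=[1]$ and $\pi_1=\frac12([1-h_j]+[1+h_j])$, for which $\chi_j^2=\cosh t_j-1\le t_j^2$. In both situations
$$\chi_j^2\le C_Rt_j^2\exp(-c_R\lambda_j^{-1/3}).$$
Since $1+\chi^2$ is multiplicative, (B) gives ${\rm TV}(\mathbb P_0,\mathbb P_1)\le0.1$.

It remains to check the hypotheses. In each bin the two priors have the same mean. By (11),
$$|E\xi|\le8K\delta/R,\qquad \operatorname{Var}\xi\le9\sum q_j^2h_j^2\le9/n=9\delta/\Delta.$$
Thus, with probability at least $0.99$, $|\xi|$ is at most a prescribed small multiple of $\sqrt\delta$. The vector $v=(\sqrt{q_jr_j})_j$ satisfies $\|v-\sqrt m\|_2\le|\xi|$.

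Under prior 0, $E\|v-\sqrt q\|_2^2\le8K\delta/R$. Markov's inequality and (2) give $D\le\kappa\delta$ with probability at least $0.98$.

Under prior 1, let $J=\{j:r_j=1\pm h_j\}$. By (11) and Markov's inequality, $\sum_{j\in J}q_jh_j^2\ge K\delta/2$ with probability at least $0.99$. Then $\|v-\sqrt q\|_2^2\ge K\delta/10$. Hence $D\ge\delta$ with probability at least $0.98$. If all $h_j$ equal $\sqrt{K\delta}$, the same event gives
$$\|m-q\|_1\ge\sqrt{K\delta}/2-|\xi|\ge\sqrt{2\delta},$$
that is, $Er\le1/2-\sqrt{\delta/8}$.

When $|\xi|\le1/2$, the sample size is at least $n/4$ with probability at least $0.99$. So (10) is at least $0.84>2\beta$. ∎

**Completion of the proof.** First, $N(q,\delta)\ge c/\delta$. Indeed, the segment from $q$ to the point mass on the lightest bin contains some $m$ with $D=\delta$. By (2), the $n_1$-fold products of $m$ and $q$ are within total variation $\sqrt{Cn_1\delta}$.

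Put $\nu=\nu(q,\delta,4K\delta)$ and $s=s(4K\delta)$, so that $\sum_{j\ge s}q_j>4K\delta$. Let $n'=\nu/2$ and $n=c_2n'$, with $c_2$ small. By the preceding paragraph, we may assume that $\nu\delta$ is large enough to ensure $\Delta\ge\Delta_0$ and $n'\ge e/\delta$. Then $n'$ violates one of the conditions (7).

Suppose it violates the first. Then $\lambda_j\le c_2/\log\Delta$ for $j\ge s$. Take $h_j^2=K\delta/\sum_{i\ge s}q_i$ for $j\ge s$, and $h_j=0$ otherwise. Case (A) of Lemma 3 applies.

Suppose it violates the second. Put $V_j=\exp\{(c_2/\lambda_j)^{1/3}\}$, so that $\sum_{j\le s}V_j>\Delta^2/c_2^2$. Define
$$t_j(u)=\min(uV_j,\lambda_j/4),\qquad u_0=Kc_2^2/\Delta.$$
We claim that $\sum_jt_j(u_0)>K\Delta$. This is immediate if $t_j(u_0)=u_0V_j$ for all $j\le s$. Otherwise $t_j(u_0)=\lambda_j/4$ for some $j\le s$. By monotonicity, this equality then holds for all $j\ge s$, and the claim again follows.

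Choose $u\le u_0$ with $\sum t_j(u)=K\Delta$, and put $h_j^2=t_j(u)/\lambda_j$. We have $t_j\le1$, because either $\lambda_j\le4$ or $V_j\le e$. Finally,
$$\sum t_j^2/V_j\le u\sum t_j\le K^2c_2^2.$$
For small $c_2$ this implies (B). In both cases $N(q,\delta)>c_2\nu/8$. ∎

### 7.3 Proof of Theorem 3

**The pilot sample.** Let $L=\{j:q_j<\tau/4\}$. With probability at least $1-\beta/3$,

- $|q_j/\tilde q_j-1|\le\eta$ for $j\notin L$;
- $\tilde q_j<\tau$ for $j\in L$;
- $q(L)/2-\tau\le\tilde q(L)\le2q(L)+\tau$.

To see this, divide $L$ into at most $4/\tau+1$ groups of mass at most $\tau/2$. Apply Chernoff's bound to these groups, to $L$, and to the at most $4/\tau$ other bins. The pilot size times $\tau$ is at least $C\log n$, so a union bound suffices.

Condition on this event. If step 1 does not refuse, then $S\cap L=\emptyset$ and Theorem 2 applies. By Chebyshev's inequality, step 2 refuses with probability at most $2n_1^{-1/3}\le\beta/3$. Such refusals cannot harm validity, so we may analyse untruncated Poisson samples.

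**Validity.** Let $D\ge\delta$, so that $\bar D=t\delta$ with $t\ge1$. Then $\operatorname{Var}\hat D\le t^2\beta\Gamma^2/3$. With probability at least $1-\beta/3$, we have $\hat D\ge t(\delta-\Gamma)$. On this event (9) fails, whether or not $\Gamma<\delta$.

**Power.** Let $D\le\kappa\delta$, $s=s(c_0\delta)$ and $n\ge C_2\nu(q,\delta,c_0\delta)$, with $C_2$ large. Conditions (7) hold at $n/C_2$. In particular,
$$nq_s\ge C_2/\log(n\delta),\qquad q_s\ge C_2\tau,\qquad \tau\le c_0\delta.$$
The set $\{j>s\}$ contains $L$, so its $\tilde q$-mass is at most $2c_0\delta+\tau\le3c_0\delta$. Hence $|S|\le s$. For $i\le s$, the $i$th largest pilot frequency is at least $q_i/2$. Thus step 1 does not refuse, and $q(S^c)\le2\tilde q(S^c)+2\tau\le8c_0\delta$.

Theorem 2 now gives $\bar D\le(1-\zeta/2)\delta$. For large $C_2$,
$$A\le C_1\sum_{i\le s}\exp\{(nq_i/C_2)^{-1/3}\}\le C_1\frac{(n\delta)^2}{C_2^2},\qquad B\le C\exp\Big(\frac{C\log(n\delta)}{C_2}\Big)\le C\sqrt{n\delta}.$$
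Since $n\delta\ge C_2$, it follows that $\Gamma<\zeta\delta/4$. By Chebyshev's inequality, $\hat D\le\bar D+\Gamma$ with probability at least $1-\beta/3$, and then (9) holds. The three failure probabilities sum to at most $\beta$.

If $q$ is known, the model sample can be simulated. This gives the upper bound on $N(q,\delta)$, and Theorem 1 gives the lower bound. ∎

### 7.4 Proof of Theorem 4

Write $x=p\delta^2$, $\ell=\log(e+x)$ and $\lambda=n/p$. Then $N_p(\delta)/p=x^{-1/2}+1/\log p+\ell^{-3}$.

(a) Let $n=CN_p(\delta)$. Then $n\delta\ge C\sqrt p$ and $\lambda\ge C/\log p$, so the first condition of (7) holds with $s=p$. For large $C$,
$$\exp\{(2/\lambda)^{1/3}\}\le\sqrt{e+x}\le C^2\max(1,x\ell^{-6})\le\lambda^2x.$$
Multiplying by $p$ gives the second condition. Thus $\nu(q,\delta,0)\le CN_p(\delta)$, and Theorem 3 gives the upper bound.

For the lower bound, take $n=cN_p(\delta)$ and $h_j=\sqrt{K\delta}$ in Lemma 3. We have $\Delta\ge c\sqrt p\ge\Delta_0$ and $t_j\le2K\delta\lambda\le1$. If the middle term of $N_p(\delta)$ is the largest, then $\lambda_j\le6c/\log p$ and $\Delta\le p$, so (A) holds. Otherwise $\lambda\le3c\max(x^{-1/2},\ell^{-3})$. The sum in (B) is then at most
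$$4K^2x\lambda^2\exp\{-c_1(2\lambda)^{-1/3}\}\le36K^2c^2$$
for small $c$. Here we use $x\lambda^2\le9c^2$ if $\lambda\le3cx^{-1/2}$; if $\lambda\le3c\ell^{-3}$, the exponential is at most $e^{-\ell}\le1/x$. Lemma 3 proves both lower bounds.

(b) By (6), $\max_j|pq_j-1|\le\eta$ with probability at least $1-\beta$. On this event Theorem 2 applies with $\tilde q=u_p$ and $S^c=\emptyset$. The validity and power arguments of Section 7.3 apply, since $\nu(u_p,\delta,0)\le CN_p(\delta)$.

(c) We have $q_s\le1/s$. The function $t\mapsto\exp(t^{-1/3})$ is convex and decreasing, so Jensen's inequality gives
$$\sum_{j\le s}\exp\{(nq_j)^{-1/3}\}\ge s\exp\{(s/n)^{1/3}\}.$$
Therefore $\nu(q,\delta,C\delta)\ge\nu(u_s,\delta,0)$. Theorem 3 gives the first claim.

For every $q$, we have $q_{s(c\delta)}\ge c\delta/p$. Hence (7), with $t=c\delta$, holds at $n=C'p/(\delta\log p)$ for large $C'$.

Conversely, with $C$ as in Theorem 1, take $q_1=1-2C\delta$ and $q_j=2C\delta/(p-1)$ for $j\ge2$. Then $s(C\delta)\ge2$. The first condition of (7) forces $n\delta\log(n\delta)\ge(p-1)/(2C)$, and so $n\ge c'p/(\delta\log p)$. ∎

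### 7.5 Proof of Theorem 5

The assumptions imply $\frac12\log p\le\log(p\delta)\le\log p$ for large $p$. Constants in this subsection may depend on $\sigma$ and on the auxiliary choices.

**Part (a).** Choose $\sigma'<\sigma$ and $\kappa_1$ with $\kappa<\kappa_1<\kappa^*(\sigma')$. Use the criterion for moving regions, built with $\sigma'$. Then $\lambda=n/p\sim\sigma^2/(4\log(p\delta))$, and $\Delta=n\delta$ satisfies $\log\Delta\sim\log(p\delta)$. Hence
$$B=\Delta^{(\sigma'/\sigma)^2+o(1)}=o(\Delta),\qquad \frac A{\Delta^2}=\frac{\exp\{O((\log p)^{1/3})\}}{p\delta^2}\to0.$$
Thus $\Gamma=o(\delta)$, even if $\beta\to0$ sufficiently slowly. The arguments of Section 7.3 finish the proof.

**Part (b).** Choose $\sigma<\sigma_2<\sigma_1$ with $\kappa^*(\sigma_1)<\kappa$. Choose $0<\gamma_1<\gamma(\sigma_1)$ with $(1-\gamma_1)/(1+\gamma_1)<\kappa$. Write $\sigma_1^2/\sigma_2^2=1+4\vartheta$, and fix an integer $a>\max(1,1/\vartheta)$.

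*Step 1: a dual measure.* Let $\Omega_u(y)=f(y^2)+u(1+y^2)^a$. We claim that for some $u\in(0,1]$, no bounded $P\in\mathcal E_{\sigma_1}$ satisfies $|P-f(y^2)|\le\gamma_1\Omega_u$ on $\mathbb R$.

Otherwise, (3) and Montel's theorem give, as $u\to0$, a limit $P\in\mathcal E_{\sigma_1}$ with $|P-f(y^2)|\le\gamma_1f(y^2)$. This limit has double zeros at $\pm1$. Then $G=P/(y^2-1)^2$ contradicts $\gamma_1<\gamma(\sigma_1)$.

Fix such a $u$. Apply the Hahn–Banach and Riesz theorems in $C_0(\mathbb R)$ to $f(y^2)/\Omega_u$ and the subspace of functions $P/\Omega_u$. We obtain a signed measure $w$ that annihilates every bounded $P\in\mathcal E_{\sigma_1}$ and satisfies
$$\int\Omega_u\,d|w|\le1,\qquad \int f(y^2)\,dw\ge\gamma_1.$$
Let $W_\pm$ be the images of $w_\pm$ under $r=y^2$. They have equal mass, because $w$ annihilates constants. They have finite moments of order $a$, and
$$\int f\,dW_-\le\frac{1-\gamma_1}{1+\gamma_1}\int f\,dW_+<\kappa\int f\,dW_+. \tag{12}$$

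*Step 2: the Poisson image of $w$.* Let $d_\lambda(x)=\int P\{{\rm Poi}(\lambda y^2)=x\}\,dw(y)$. We show that, for small $\lambda$,
$$\sum_x|d_\lambda(x)|\le C\lambda^{-1}e^{-\sigma_1^2/(8\lambda)}. \tag{13}$$
The argument follows the classical approximation of functions analytic in a strip [1].

For a finitely supported sequence with $|T(x)|\le1$, put
$$U(y)=\sum_xT(x)e^{-\lambda y^2}(\lambda y^2)^x/x!.$$
This is a polynomial times a Gaussian, and $|U(y+iv)|\le e^{2\lambda v^2}$ for real $y,v$. Take $v=\sigma_1/(4\lambda)$ and $V=U(\cdot+iv)+U(\cdot-iv)$. The Fourier transforms satisfy $\hat V(s)=2\cosh(vs)\hat U(s)$.

For $v\sigma_1\ge1$, the function $1/(2\cosh vs)$ is convex and decreasing on $[\sigma_1,\infty)$. Extend it to $[0,\sigma_1]$ by its tangent line, and then evenly. By Pólya's criterion, the result is the Fourier transform of an even function $\psi\ge0$ with $\int\psi\le(1+v\sigma_1)e^{-v\sigma_1}$.

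The integrable function $U-\psi*V$ has spectrum in $[-\sigma_1,\sigma_1]$. It is therefore a bounded member of $\mathcal E_{\sigma_1}$, and $w$ annihilates it. Consequently,
$$\Big|\int U\,dw\Big|\le2\|w\|(1+v\sigma_1)e^{2\lambda v^2-v\sigma_1}.$$
Taking the supremum over $T$ proves (13).

*Step 3: the priors.* Let $W_0(dr)=c_3(1+r)^{-3}dr$, and put
$$I_0=\int f\,d(W_-+W_0),\qquad I_1=\int f\,d(W_++W_0).$$
By (12), $I_0<\kappa I_1$ for small $c_3>0$. Choose $\rho$ with $\rho I_0<\kappa$ and $\rho I_1>1$. Let $M$ be the common mass of $W_\pm+W_0$. For small $\delta$, define
$$\pi_0=(1-\rho\delta M)[1]+\rho\delta(W_-+W_0),\qquad \pi_1=(1-\rho\delta M)[1]+\rho\delta(W_++W_0).$$
Use these priors in every bin in the reduction of Section 7.2, with $n=n_1\sigma_2^2/\sigma^2$. Uniformly in $j$, we have $\lambda_j\sim\sigma_2^2/(4\log(p\delta))$.

Consider one bin, with $\lambda=\lambda_j\le1$. Its two Poisson mixtures satisfy $Q_1-Q_0=\rho\delta\,d_\lambda$. Jensen's inequality for the gamma density gives
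$$Q_0(x)\ge\frac{\rho\delta c_3}{\lambda}\int_0^\infty\frac{e^{-\theta}\theta^x}{x!}\Big(1+\frac\theta\lambda\Big)^{-3}d\theta\ge\frac{\rho\delta c_3\lambda^2}{(x+2)^3}.$$
The moment bound on $w$ and Markov's inequality give $\sum_{x>X}|d_\lambda(x)|\le CX^{-a}$.

Take $X=(p\delta)^\vartheta$. Bound $(\sqrt{Q_1}-\sqrt{Q_0})^2$ by $(Q_1-Q_0)^2/Q_0$ for $x\le X$, and by $|Q_1-Q_0|$ for $x>X$. By (13),
$$\sum_x\big(\sqrt{Q_1(x)}-\sqrt{Q_0(x)}\big)^2\le C\delta\big\{X^3\lambda^{-4}e^{-\sigma_1^2/(4\lambda)}+X^{-a}\big\}.$$
The sum over all bins is at most $(p\delta)^{-\vartheta+o(1)}+C(p\delta)^{1-a\vartheta}$, which tends to zero. Hence ${\rm TV}(\mathbb P_0,\mathbb P_1)\to0$.

*Step 4: the divergence under the priors.* The number of bins drawn from the second component of $\pi_i$ is binomial with mean $\rho Mp\delta\to\infty$. That component is a fixed law with finite mean. The law of large numbers gives
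$$\delta^{-1}\sum q_jf(r_j)\to\rho I_i\quad\text{in probability},\qquad \xi=O_P(\delta).$$
By (2),
$$D=(1+o_P(1))\sum q_j(r_j-1-\xi)^2g(r_j).$$
Since $g$ is bounded, the square root of the last sum differs from $\{\sum q_jf(r_j)\}^{1/2}$ by at most $C|\xi|=o_P(\sqrt\delta)$. Thus $D/\delta\to\rho I_i$ in probability. The Poisson sample size exceeds $n_1$ with probability tending to one. So (10) tends to one, which proves (b).

The formula for the triangular divergence follows from (a), (b) and Lemma 1(b), because $\tanh^2(\sigma/2)$ is strictly increasing and extra observations can be ignored. ∎

## References

[1] N. I. Achieser. *Theory of Approximation*. Ungar, 1956.

[2] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[3] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.

[4] C. L. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. *COLT*, 2022. arXiv:2106.13414.

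[5] C. Daskalakis, G. Kamath and J. Wright. Which distribution distances are sublinearly testable? *SODA*, 2018. arXiv:1708.00002.

[6] Y. Han, J. Jiao and T. Weissman. Minimax rate-optimal estimation of divergences between discrete distributions. arXiv:1605.09124.

[7] R. Hore and R. F. Barber. Distribution-free certificate of similarity between distributions with blurred total variation distance. arXiv:2602.05862.

[8] Yu. I. Ingster. On testing a hypothesis which is close to a simple hypothesis. *Theory Probab. Appl.* 45, 2001.

[9] J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory* 64, 2018.

[10] L. Kania, T. Manole, L. Wasserman and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717.

[11] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

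[12] H. B. Mann and A. Wald. On the choice of the number of class intervals in the application of the chi square test. *Ann. Math. Statist.* 13, 1942.

[13] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54, 2008.

[14] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[15] Y. Sheena. Estimation of a continuous distribution on a real line by discretization methods. arXiv:1709.09520.

[16] Y. Sheena. Criterion for the resemblance between the mother and the model distribution. arXiv:2212.03397.

[17] J. W. Tukey. Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. *Ann. Math. Statist.* 18, 1947.

[18] G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*, 2011.

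[19] G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.* 46, 2017.

[20] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 2016.
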